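\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }

\title{LOCKS Revisited: A Short Convergence Proof for\\ Private Federated Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private federated training, the server works with gradients that have been subsampled, clipped and perturbed. Mulay's convergence theorem for LOCKS bounds the combined effect of these operations on a non-convex objective under uniform client sampling. We prove that bound, with its exact constants, from one variance estimate and one descent step. The proof also removes the local gradient variance from the error floor. The explicit bound needs a learning-rate condition that the original statement omits. We use $L\eta_b\le 1$ together with the condition from the original proof, and we show that the bound is false at $L\eta_b=6$. The convergence rate claimed by the theorem needs no such condition, and we prove it for every base learning rate.
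\end{abstract}

\noindent\textbf{Keywords:} federated learning, differential privacy, client sampling, gradient clipping

\section{Introduction}

Stochastic Gradient Descent (SGD) replaces the gradient of an objective with a cheap random estimate. For smooth non-convex objectives, the classical analysis bounds the expected progress of one round and adds up the rounds \cite{ghadimi}. The same method applies to biased estimates \cite{ajalloeian}. With learning rates of order $1/\sqrt t$, it gives an error of order $\log T/\sqrt T$ after $T$ rounds, plus a floor set by the bias \cite{karimi}.

Federated Learning (FL) with Differential Privacy (DP) produces such an estimate. Only some clients report in each round, which adds variance \cite{chen}. Each report is clipped and perturbed as in DP-SGD \cite{abadi}, which adds bias as well as more variance \cite{zhang,pautrel}. Mulay \cite[Theorem 5.1]{mulay} states an explicit bound that accounts for all of these effects in the LOCKS algorithm with uniform sampling.

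This work gives a short proof of that bound in Lemma~\ref{lem:moments} and Theorem~\ref{thm:main}. Two further statements explain the role of the learning rate, and the main proof uses neither of them. Theorem~\ref{thm:any} shows that the claimed rate holds for every base learning rate. Proposition~\ref{prop:counter} shows that the explicit constants do not. The descent-and-sum method comes from \cite{ghadimi,karimi,ajalloeian}, and the two further statements adapt ideas of Yang et al.\ \cite[Theorems 1 and 2]{yang}. No result from these papers is assumed.

\section{Motivation}

The argument in \cite{mulay} is the only one we know for this theorem. It splits the progress of a round into three terms and then splits one of them again. This leaves four separate expansions over the clients, two of which also run over local samples. The second-moment expansions omit the cross terms between clients, which is how the condition $L\eta_b\le1$ is lost.

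The shortest repair we know from general results has three stages. One first computes the sampling variance with \cite[Lemma 1]{chen} and adds the data and privacy variances. One then rewrites the total in terms of the biased mean, and finally applies the biased descent lemma \cite[Lemma 2]{ajalloeian}. This recovers the rate but not the stated constants. The rewriting shrinks the range of learning rates, and the sum over rounds leaves a harmonic number where the theorem has the smaller quantity $\log T$.

We shorten both routes in three ways. First, we treat a client's entire message as one random vector and bound its variance by its second moment, so no sampling lemma is needed. Second, clipping never lengthens a vector and local gradients are unbiased. The clipping error therefore appears only in the bias, every other error appears only in the variance, and nothing has to be rewritten. Third, we weight Young's inequality so that the leading descent coefficient is $3/4$ instead of $1/2$. The surplus pays for the harmonic number.

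\section{Preliminaries}

Norms are Euclidean and logarithms are natural. We write $\E_t$ for expectation given the history before round $t$. For a random vector $X$, we put $\operatorname{Var}_t(X)=\E_t\|X\|^2-\|\E_tX\|^2$.

\subsection{Differential Privacy}

A client with local gradient $g\in\mathbb R^d$ releases $\bar g+u$, where
\[
\bar g=\frac{g}{\max\{1,\|g\|/C\}},\qquad u\sim\mathcal N(0,\sigma_0^2\mathbb I_d).
\]
Thus $\|\bar g\|\le\|g\|$ and $\E\|u\|^2=d\sigma_0^2$. Our results hold for all $C>0$ and $\sigma_0\ge0$, so privacy accounting plays no part in them.

\subsection{Federated Optimization}

There are $n$ clients. The objective $F=\frac1n\sum_{i=1}^nf_i$ has a minimizer $w_*$, and $\Delta F=F(w_0)-F(w_*)$. In round $t$, client $i$ forms the average $g_i$ of $K_i$ sample gradients at $w_t$, where $K_{\min}\le K_i\le K_{\max}$. It reports if $\xi_i=1$, where $\xi_i\sim\mathrm{Bernoulli}(B/n)$ and $0<B\le n$. Given the history, all of the $g_i$, $u_i$ and $\xi_i$ are independent. The server sets
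\begin{equation}\label{eq:update}
w_{t+1}=w_t-\eta_t\tilde\Delta_t,\qquad
\tilde\Delta_t=\frac1B\sum_{i=1}^n\xi_i(\bar g_i+u_i),\qquad
\eta_t=\frac{\eta_b}{\sqrt{t+1}}.
\end{equation}
We take $B=b/V_0$, where $b$ is the batch parameter and $V_0\ge1$. This is the scheme analyzed in the proof in \cite{mulay}, with $p_{i,t}=1/V_0$. Section~\ref{sec:alg} covers the other conventions that occur in that paper.

\subsubsection{Assumptions}

We use the four assumptions of \cite{mulay}, each for all $w\in\mathbb R^d$. The third is needed only on average over the clients.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Local gradients]\label{as:local}
A sample gradient of client $i$ at $w$ has mean $\nabla f_i(w)$ and variance at most $\sigma_L^2$. The same then holds for the average $g_i$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:diss}
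$\frac1n\sum_i\|\nabla f_i(w)\|^2\le(A^2+1)\|\nabla F(w)\|^2+\sigma_G^2$.
\end{assumption}

\begin{assumption}[Clipping error]\label{as:clip}
The local gradient at $w$ satisfies $\E\|\bar g_i-g_i\|^2\le c_\nu^2$.
\end{assumption}

Integrating $\nabla F$ along a segment and using Assumption~\ref{as:smooth} gives the usual inequality
\begin{equation}\label{eq:smooth}
F(w-v)\le F(w)-\langle\nabla F(w),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
All expectations below are finite, because each message is a bounded vector plus a Gaussian. We abbreviate
\[
a_t=\nabla F(w_t),\qquad M=\frac{A^2+1}{B},\qquad \sigma^2=\sigma_L^2+\sigma_G^2+d\sigma_0^2 .
\]

\section{Preliminary Work}

\begin{lemma}\label{lem:moments}
We have $\E_t\tilde\Delta_t=a_t+e_t$ with $\|e_t\|\le c_\nu$, and $\operatorname{Var}_t(\tilde\Delta_t)\le M\|a_t\|^2+\sigma^2/B$.
\end{lemma}

\Proof The mean of $\tilde\Delta_t$ is $\frac1n\sum_i\E_t\bar g_i$. Hence $e_t=\frac1n\sum_i\E_t[\bar g_i-g_i]$, which has norm at most $c_\nu$ by Assumption~\ref{as:clip} and Jensen's inequality. Next,
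\[
\operatorname{Var}_t(\tilde\Delta_t)
\overset{\text{(i)}}{\le}\frac1{B^2}\sum_i\E_t\|\xi_i(\bar g_i+u_i)\|^2
=\frac1{Bn}\sum_i\bigl(\E_t\|\bar g_i\|^2+d\sigma_0^2\bigr)
\overset{\text{(ii)}}{\le}M\|a_t\|^2+\frac{\sigma^2}{B}.
\]
Here (i) holds because the variances of independent vectors add, and each is at most the second moment. Step (ii) uses $\E_t\|\bar g_i\|^2\le\E_t\|g_i\|^2\le\|\nabla f_i(w_t)\|^2+\sigma_L^2$ and Assumption~\ref{as:diss}. \qed

\section{Main Theorems}

The constants in \cite[Theorem 5.1]{mulay} are
\begin{align*}
\alpha_\kappa&=\eta_b\frac{\sqrt T-1}{\sqrt T}-\frac{V_0L\eta_b^2(A^2+1)\log T}{b\sqrt T},\\
\Phi&=\frac{2\eta_bK_{\max}(\sigma_L^2+c_\nu^2)}{K_{\min}\alpha_\kappa}
+\frac{L\eta_b^2V_0\log T}{b\alpha_\kappa\sqrt T}
\left[\frac{K_{\max}(\sigma_L^2+c_\nu^2)}{K_{\min}}+\frac{\sigma_G^2+d\sigma_0^2}{2}\right].
\end{align*}
Since $K_{\max}\ge K_{\min}$, whenever $\alpha_\kappa>0$ we have
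\[
\Phi\ \ge\ \Phi_0:=\frac{2\eta_bc_\nu^2}{\alpha_\kappa}+\frac{L\eta_b^2\sigma^2\log T}{2B\alpha_\kappa\sqrt T}.
\]
The explicit bound uses the learning-rate conditions
\begin{equation}\label{eq:step}
L\eta_b\le1,\qquad ML\eta_b\le1 .
\end{equation}
The second is the condition imposed within the original proof. It is printed there with $\eta_b^2$, but the one-round inequality from which it is derived has $\eta_b$. The first is our addition, and Proposition~\ref{prop:counter} shows that it cannot be dropped.

The original horizon is $T=d^2\log^2T$. Since $T$ is an integer, we allow any $T\ge d^2\log^2T$. For $d\ge2$ and $T\ge3$ this forces $T\ge75$, and for $d=1$ the original equation has no root above $1$. We take the minimum over $1\le t<T$, so the result applies whether the rounds in $[T]$ are counted from $0$ or from $1$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:clip} and \eqref{eq:step} hold, and let $T\ge75$. Then $\alpha_\kappa\ge3\eta_b/8$ and
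\begin{equation}\label{eq:main}
G:=\min_{1\le t<T}\E\|\nabla F(w_t)\|^2
\ \le\ \frac{\Delta F}{\sqrt T\alpha_\kappa}+\Phi_0
\ \le\ \frac{\Delta F}{\sqrt T\alpha_\kappa}+\Phi .
\end{equation}
If $T\ge d^2\log^2T$, the last expression is
$\cO\bigl(\Delta F/\sqrt T+\sigma_L^2+c_\nu^2+\sigma_0^2+\sigma_G^2/d\bigr)$,
with a constant that depends only on $\eta_b$ and $K_{\max}/K_{\min}$.
\end{theorem}

\Proof For $T\ge75$ we have $4\le\log T\le\sqrt T/2$. By \eqref{eq:step}, $\alpha_\kappa\ge\eta_b(1-\frac18-\frac12)=3\eta_b/8$.

Consider one round and put $\theta_t=L\eta_t\le1$. Then
\begin{align}
\frac{\E_tF(w_{t+1})-F(w_t)}{\eta_t}
&\overset{\text{(i)}}{\le}-\langle a_t,a_t+e_t\rangle
+\frac{\theta_t}{2}\Bigl(\|a_t+e_t\|^2+M\|a_t\|^2+\frac{\sigma^2}{B}\Bigr)\label{eq:raw}\\
&\overset{\text{(ii)}}{\le}-\frac{3-(1+2M)\theta_t}{4}\,\|a_t\|^2+c_\nu^2+\frac{\theta_t\sigma^2}{2B}.\label{eq:descent}
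\end{align}
Here (i) is \eqref{eq:smooth} combined with Lemma~\ref{lem:moments}. In (ii) we expand and bound the cross term by Young's inequality,
$-(1-\theta_t)\langle a_t,e_t\rangle\le(1-\theta_t)\bigl(\frac14\|a_t\|^2+\|e_t\|^2\bigr)$.
The total coefficient of $\|e_t\|^2$ is then $1-\theta_t/2\le1$.

The weights $\kappa_t=\eta_t\bigl(3-(1+2M)\theta_t\bigr)/4$ are nonnegative by \eqref{eq:step}. Multiply \eqref{eq:descent} by $\eta_t$, take expectations and sum over $0\le t<T$. Comparing $\sum\eta_t$ and $\sum\eta_t^2$ with integrals, we get
\begin{align*}
G\sum_{t=1}^{T-1}\kappa_t
&\le\Delta F+2\eta_b\sqrt T\,c_\nu^2+\frac{L\eta_b^2\sigma^2}{2B}(1+\log T)
\overset{\text{(iii)}}{\le}\frac54\bigl(\Delta F+\sqrt T\alpha_\kappa\Phi_0\bigr),\\
\sum_{t=1}^{T-1}\kappa_t
&\ge\frac{3\eta_b(2\sqrt T-3)-(1+2M)L\eta_b^2\log T}{4}\\
&\overset{\text{(iv)}}{\ge}\frac{5\eta_b(\sqrt T-1)-2ML\eta_b^2\log T}{4}
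\ge\frac54\sqrt T\alpha_\kappa .
\end{align*}
Step (iii) uses $\log T\ge4$. Step (iv) uses $L\eta_b\le1$ and $\sqrt T\ge4+\log T$. Dividing the first bound by the second proves \eqref{eq:main}. The last claim follows from $\log T/\sqrt T\le1/d$, $L\eta_b/B\le1$ and $\alpha_\kappa\ge3\eta_b/8$. \qed

\medskip
This completes the proof of the theorem. As $T$ grows, $\Phi_0$ tends to $2c_\nu^2$, so clipping alone accounts for the error floor. The same two inequalities also give the rate without \eqref{eq:step}, once we wait for the learning rate to become small, as in \cite[Theorem 1]{yang}.

\begin{theorem}\label{thm:any}
Under Assumptions~\ref{as:smooth}--\ref{as:clip}, for every $\eta_b>0$ and $T\ge2$,
\[
G=\cO\Bigl(\frac{\Delta F+\sigma^2\log T}{\sqrt T}+c_\nu^2\Bigr),
\]
with a constant that depends only on $L$, $\eta_b$, $A$ and $B$. For $T\ge d^2\log^2T$, this is
$\cO\bigl(\Delta F/\sqrt T+c_\nu^2+\sigma_0^2+(\sigma_L^2+\sigma_G^2)/d\bigr)$.
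\end{theorem}

\Proof Let $D_t=\E F(w_t)-F(w_*)$, and let $\tau=\cO(1)$ be the least positive integer with $(1+2M)\theta_\tau\le1$. Taking $v=\nabla F(w)/L$ in \eqref{eq:smooth} gives $\E\|a_t\|^2\le2LD_t$. Inequality \eqref{eq:raw} holds for every learning rate, so $D_{t+1}=\cO(D_t+c_\nu^2+\sigma^2)$. Hence $D_t=\cO(\Delta F+c_\nu^2+\sigma^2)$ for $t\le\tau$. If $T<2\tau$, the claim follows from $G\le2LD_1$. Otherwise we sum \eqref{eq:descent} over $\tau\le t<T$, where $\theta_t\le1$ and $\kappa_t\ge\eta_b/(2\sqrt T)$. This gives
\[
\frac{\eta_b\sqrt T}{4}\,G\le D_\tau+2\eta_b\sqrt T\,c_\nu^2+\frac{L\eta_b^2\sigma^2}{2B}(1+\log T),
\]
and the claim follows. \qed

\medskip
The explicit bound does not extend in this way, because one long step can land high on a nearly flat slope. The following example is a small version of the construction in \cite[Theorem 2]{yang}.

\begin{proposition}\label{prop:counter}
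For every $d\ge1$ and $T\ge75$, there is an instance of Assumptions~\ref{as:smooth}--\ref{as:clip} with $L\eta_b=6$, $ML\eta_b<1$, $ML\eta_b^2<1$ and $\alpha_\kappa>0$ in which
\[
\min_{0\le t\le T}\E\|\nabla F(w_t)\|^2>\frac{\Delta F}{\sqrt T\alpha_\kappa}+\Phi .
\]
\end{proposition}

\Proof Put $s=(6\sqrt T)^{-1/2}<1$ and $R=5+2/s$. Let $\varphi(0)=0$, and let $\varphi'$ interpolate linearly between the points
\[
(-1,-1),\quad(2,2),\quad(4+s,-s),\quad(R,-s),\quad(R+s,0),
\]
staying constant beyond them. Then $\varphi'$ is $1$-Lipschitz and $|\varphi'|\le2$. We have $\varphi(4)=4$, and the total decrease to the right of $4$ is at most $s(R+s-4)=2+s+s^2<4$. Thus $\min\varphi=0$.

Give each of $n=b=72$ clients a single sample whose loss is $\varphi$ of the first coordinate. Take $\eta_b=6$, $C=2$, $V_0=1$ and $\sigma_0=0$. Then $L=1$ and $A=\sigma_L=\sigma_G=c_\nu=0$. So $\Phi=0$, and \eqref{eq:update} is exact gradient descent.

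Start the first coordinate at $-1$, so that $\Delta F=1/2$. The first step lands at $5$. Since $s\sum_{t=1}^{T-1}\eta_t\le12s\sqrt T=2/s$, the coordinate stays in $[5,R]$ up to time $T$. The left side is therefore $s^2=1/(6\sqrt T)$. On the other hand, $\sqrt T\alpha_\kappa=6\sqrt T-6-\frac12\log T\ge4\sqrt T$, so the right side is at most $1/(8\sqrt T)$. \qed

\medskip
By bounded convergence, both sides are continuous in $V_0$ and $\sigma_0$. The failure thus persists for $V_0$ slightly above $1$ and small $\sigma_0>0$.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:locks} spells out \eqref{eq:update}. LOCKS selects clients in two stages, with probabilities $m/n$ and $p_{i,t}/k$, where $m/k=b$. Its analysis weights each report by $1/(bp_{i,t})$. When $p_{i,t}=1/V_0$, the two stages amount to one coin with probability $B/n$, and the weight is $1/B$.

\begin{algorithm}[ht]
\caption{LOCKS \cite{mulay} with uniform client sampling}\label{alg:locks}
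\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$, $T$, $\eta_b$, $C$, $\sigma_0$, $B=b/V_0$
\For{$t=0,\dots,T-1$}
\State Put each client in $\mathcal Z_t$ independently with probability $B/n$
\State Each $i\in\mathcal Z_t$ computes $g_i$ at $w_t$ and sends $\bar g_i+u_i$ \Comment{Clients}
\State $w_{t+1}\gets w_t-\dfrac{\eta_b}{B\sqrt{t+1}}\sum_{i\in\mathcal Z_t}(\bar g_i+u_i)$ \Comment{Server}
\EndFor
\end{algorithmic}
\end{algorithm}

The statement, proof and pseudo-code in \cite{mulay} differ on three details. Our argument handles them as follows.
\begin{itemize}
\item \emph{Sampling probability.} The statement has $bV_0/n$ where the proof has $b/(nV_0)$. With probability $bV_0/n$ and the unbiased weight $1/(bV_0)$, the variance bound in Lemma~\ref{lem:moments} only improves. With that probability and the pseudo-code's weight $1/b$, we get \eqref{eq:update} with $B=bV_0$ and base rate $V_0\eta_b$. This substitution preserves $\eta_b^2/B$, and with that ratio fixed the bounds in \eqref{eq:main} are nonincreasing in $\eta_b$. So \eqref{eq:main} still holds, with the first condition in \eqref{eq:step} applied to the effective rate $V_0\eta_b$. After rescaling $\eta_b$, Theorem~\ref{thm:any} covers every constant probability and constant positive weight.
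\item \emph{Clipping.} The proof clips each sample gradient, while the pseudo-code clips their average. Lemma~\ref{lem:moments} needs only $\|\E_t\bar g_i-\nabla f_i(w_t)\|\le c_\nu$ and $\E_t\|\bar g_i\|^2\le\|\nabla f_i(w_t)\|^2+\sigma_L^2$. If Assumption~\ref{as:clip} is imposed per sample, both hold for each clipped sample gradient, and hence by convexity for the average.
\item \emph{Replacement.} One step of the proof samples with replacement. An average of $B$ independent messages from uniformly drawn clients has the same mean as $\tilde\Delta_t$. Its variance is at most $\frac1{Bn}\sum_i\E_t\|\bar g_i+u_i\|^2$, so Lemma~\ref{lem:moments} is unchanged.
\end{itemize}

\section{Conclusions}

The convergence theorem for LOCKS follows from a bias bound, a variance bound and one descent inequality. Its explicit constants hold under \eqref{eq:step}, and its rate holds for every base learning rate. In both cases only the clipping error remains in the bound as $T$ grows. We have not examined the separate privacy theorem of \cite{mulay}. Two questions are left open here.
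\begin{itemize}
\item What is the largest constant that can replace $1$ in the condition $L\eta_b\le1$? Our results place it between $1$ and $6$.
\item Is there an equally short analysis when clients are sampled according to their noisy gradient norms? The coins then depend on the gradients, and this case lies outside both the original theorem and ours.
\end{itemize}

\end{document}
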